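# The cost of history in the evolution of lossy compression

Claude

*Autonomous unpublished manuscript*

**Abstract.** An organism inherits its way of seeing the world. We ask what this costs in the random environments of Marzen and DeDeo, where $N$ equiprobable states are confused at independent penalties. We assume that penalties have a power-law lower tail with exponent $\alpha$, that the price of information falls geometrically, and that descendants keep the information their ancestors extracted. Let $R$ be the rate of an optimal organism built from scratch at the final price. We take $R$ large, but at most of order $(\ln N)^{2/3}$, or $\alpha\ln\ln N-O(1)$ if penalties have a positive floor. We prove that a lineage that always adopts its fittest descendant stores $(1+o(1))\min\{R^2/(2\alpha\ln R),\ \ln N\}$ nats. This can erase the savings of lossy compression to leading order. The effect has a sharp threshold. Suppose each step may fall short of the fittest descendant by $\lambda$ times the growth of $R$ per step. For $\lambda<1$, every lineage pays at least a fraction $(1-\lambda)^2-o(1)$ of this cost. For $\lambda>1$, some lineage stores only $O(R)$ nats.

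---

A perceptual system is assembled over many generations, and it has to work in each of them. An animal that comes to tell ripe fruit from unripe descends from one that could tell fruit from leaves. If the old distinction helps in making the new one, keeping it costs nothing. If the two are unrelated, the animal pays for both.

Marzen and DeDeo [1] use rate-distortion theory to describe perception in a large environment with random penalties for error. They find a low-fidelity regime, in which memory costs do not grow with the number of states, and a high-fidelity regime, in which they do. They then argue that, as information processing becomes cheaper, selection carries organisms along the rate-distortion curve to the boundary between the two. Later work [2] gives evidence that this curve depends only on coarse statistics of the environment. In both papers, each organism chooses its codebook afresh.

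Whether a good code can be built on an earlier one is the problem of successive refinement [3, 4, 5]. Refinement is free when all errors are penalized equally [3], and it costs at most half a bit under squared error [6]. It has been studied for the information bottleneck as a model of incremental learning [7]. A combinatorial relative, the incremental medians problem, can be solved within a constant factor in size [8]. These guarantees concern a designer who plans all the stages together. Selection judges each stage by its present fitness alone.

Here we determine what that costs in the environments of Ref. [1]. When descendants keep what their ancestors knew, strict selection nearly squares the rate, even though every step solves a convex problem exactly. The loss persists under imperfect selection up to a critical tolerance, which we find exactly. Beyond that tolerance, a constant factor is achievable. We know of no earlier lower bound of this kind.

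## Rate Distortion Theory for Lineages

The state $X$ is uniform on $\{1,\dots,N\}$, and percepts take values in the same set. Correct perception is free, $d(x,x)=0$. For $x\ne y$ we set $d(x,y)=d_{\min}+W_{xy}$, where $d_{\min}\ge0$ is fixed and the $W_{xy}$ are independent copies of a random variable $W\ge 0$ with

$$\Pr(W\le z)=(c+o(1))\,z^\alpha\quad\text{as } z\downarrow0,\qquad c,\alpha>0. \tag{1}$$

The exponential and shifted exponential environments of Ref. [1] have $\alpha=1$. We assume nothing about the upper tail. Information is measured in nats.

A *lineage* is a sequence of finite-valued internal representations $U_0,U_1,\dots,U_T$, jointly distributed with $X$, with $U_0$ constant. The representation $U_t$ of epoch $t$ determines both the ancestral representation $U_{t-1}$ and a percept $Y_t$. The lineage may depend on the whole penalty matrix. Its rates and distortions are

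$$r_t=I[X;U_t],\qquad D_t=\mathbb E\,d(X,Y_t).$$

Since the rate is a mutual information, a descendant can recode its inheritance freely. It is only forbidden to lose information.

As in Ref. [1], fitness decreases with $D+r/\beta$. Processing becomes cheaper by a fixed factor $\gamma>1$ in each epoch, so that $\beta_t=\gamma^t$. Write

$$a=\alpha\ln\gamma,\qquad \Phi_t=at=\alpha\ln\beta_t .$$

We let $N\to\infty$ and take any horizon $T=T(N)$ with

$$T\to\infty,\qquad T\le(\ln N)^{2/3},\qquad d_{\min}\sum_{t\le T}\beta_t\le\tfrac14\ln N. \tag{2}$$

"With high probability" refers to the draw of the penalties. Expectations involving a lineage are taken with the penalties held fixed.

Our benchmark is an organism with no history, which minimizes $\beta_tD+r$ over all codebooks. With high probability, its rate and distortion satisfy

$$R_t=\Phi_t+O(1),\qquad |D^*_t-d_{\min}|=O(1/\beta_t) \tag{3}$$

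for all $t\le T$ (see Supplementary Information). The optimal rate thus grows, on average, by $a$ nats per epoch.

A member of a lineage competes only with the other possible descendants of its parent. Its *shortfall* is

$$\eta_t=\beta_tD_t+r_t-\min_{U',Y'}\big(\beta_t\,\mathbb E\,d(X,Y')+I[X;U']\big), \tag{4}$$

where $U'$ ranges over representations that determine $U_{t-1}$ and $Y'$. Selection is *strict* if every $\eta_t$ is zero. Strict lineages exist, because Eq. 4 asks for an ordinary rate-distortion optimum for each value of $U_{t-1}$.

## The Strict-Selection Regime

Our main result gives the memory of every strict lineage, and shows that a small tolerance changes it by at most a constant factor.

**Theorem 1.** *Assume Eqs. 1 and 2, fix $\lambda\ge0$, and let*

$$Q=\min\left\{\frac{\Phi_T^2}{2\alpha\ln\Phi_T},\ \ln N\right\}.$$

*With high probability, every lineage with $\sum_{t\le T}\eta_t\le\lambda aT$ satisfies*

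$$\big((1-\lambda)_+^2-o(1)\big)\,Q\ \le\ r_T\ \le\ (1+o(1))\,Q. \tag{5}$$

*In particular, every strict lineage has $r_T=(1+o(1))Q$.*

By Eq. 3, we may replace $\Phi_T$ by the optimal rate $R_T$. The answer does not involve $\gamma$, so smaller fixed steps do not help. Nor is the extra memory repaid in accuracy: the proof shows that $\beta_T(D_T-D_T^*)\ge-O(R_T)$, which is negligible beside $Q$.

The following picture explains the formula. A percept acquired in epoch $t$ costs about $\Phi_t$ nats, and its penalty lies about $1/\beta_t$ above the floor. Because penalties are independent, it says almost nothing about where to find a better percept. A replacement must be bought at full price, and this becomes worthwhile once $\beta$ has grown by a factor of about $\Phi_t$. Over that interval the optimal rate rises by only $\alpha\ln\Phi_t$. The lineage therefore makes about $\Phi_T/(\alpha\ln\Phi_T)$ purchases, at an average price of $\Phi_T/2$.

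A proof must also account for lineages that return to old percepts, learn about new ones gradually, or exploit accidents of the matrix. We do this in the Supplementary Information by comparing two bounds: how much information selection allows a lineage to buy, and how much its percepts prove it to have.

The consequences are strongest when $d_{\min}=0$, where Ref. [1] finds only a low-fidelity regime. Choosing $T$ suitably gives

$$R_T=(1+o(1))\sqrt{\alpha\ln N\,\ln\ln N},\qquad r_T=(1-o(1))\ln N. \tag{6}$$

The benchmark organism stores a vanishing fraction of the entropy of its environment. Every strict lineage, at the same price of information, stores almost all of it.

## The Relaxed-Selection Regime

A lineage could avoid repeated purchases by acquiring percepts that are better than it currently needs. To last one more epoch, a percept must lie closer to the floor by a factor $\gamma$, and this costs $a$ nats in advance. That suggests a critical tolerance of $a$ nats per epoch. Theorem 1 shows that no smaller constant will do. Any larger constant is enough.

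**Theorem 2.** *Assume Eqs. 1 and 2. Fix $\lambda>1$ and any $b>1$ with $(b-1)/\ln b<\lambda$. There is a constant $t_0$ such that, with high probability, some lineage has $\eta_t\le\lambda a$ for all $t_0\le t\le T$, has $\sum_{t\le T}\eta_t\le\lambda aT$, and satisfies*

$$r_t\le\frac{b}{\ln b}\,\Phi_t+O(\ln 2t),\qquad D_t\le d_{\min}+O(1/\beta_t) \tag{7}$$

*for all $1\le t\le T$.*

Such a $b$ exists for every $\lambda>1$, because $(b-1)/\ln b\to1$ as $b\downarrow1$. Under Eq. 2 we have $Q/R_T\to\infty$. Memory proportional to the optimum is therefore impossible for $\lambda<1$ and possible for $\lambda>1$.

The construction replaces its percept at geometrically spaced epochs with a random offset. This schedule, and the ratio $b/\ln b$, are borrowed from online bidding [8]. What has to be proved is that each generation stays within $\lambda a$ nats of the best possible descendant of its parent. The offset is part of the organism's stochastic codebook. One can picture many parallel sensory channels, a small fraction of which are upgraded in each epoch.

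## History and Poised Perception

When $d_{\min}>0$, Marzen and DeDeo predict that organisms will be found near $D=d_{\min}$. Take the largest $T$ allowed by Eq. 2, so that $\beta_T$ is of order $\ln N$. The benchmark organism is then within $O(1/\ln N)$ of this point, and for every strict lineage

$$R_T=\alpha\ln\ln N+O(1),\qquad r_T=\Big(\frac\alpha2+o(1)\Big)\frac{(\ln\ln N)^2}{\ln\ln\ln N}. \tag{8}$$

The effective number of internal representations, $e^{r}$, is of order $(\ln N)^\alpha$ for the benchmark. For a strict lineage it exceeds every power of $\ln N$. Since rates never decrease along a lineage, all later descendants inherit this burden. The lineage of Theorem 2 reaches the same order of accuracy with $e^r$ bounded by a fixed power of $\ln N$.

## Discussion

The convexity of rate-distortion theory makes a good codebook accessible to hill-climbing at each price of information. Our results limit how far that argument extends through evolutionary time. In these environments, and on this schedule, a lineage that stays within a constant factor of the optimal rate must either discard ancestral information or accept shortfalls averaging at least $a-o(1)$ nats per epoch.

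Perfect retention is an idealization, since real lineages do lose sensory abilities. Theorem 1 measures how much the ability to lose them is worth. It also separates environments that Ref. [1] treats together. With equal penalties, the optimal codes refine one another [3], and history is free. With random penalties, it can dominate the cost of perception.

Our statements are asymptotic, and the error terms decay slowly, so they are not numerical predictions for a few hundred states. They do not cover log-normal or correlated penalties. We have determined the leading constant under strict selection and the location of the threshold. We have not determined the behavior at $\lambda=1$, or the best constants for $\lambda>0$.

## Supplementary Information

Throughout, $w(x,y)=d(x,y)-d_{\min}$, and $w_+$ and $w_-$ are its positive and negative parts. Thus $w_-(x,y)=d_{\min}\mathbf 1\{x=y\}$. Constants depend only on the fixed parameters, and $C$ may change from line to line. All error terms are uniform over lineages, and $N$ is taken large. Equation 2 gives $e^{O(T)}=N^{o(1)}$.

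### Two bounds on information

For any law of $X$ and any distribution $q$ on percepts, consider the standard codebook $p(y|x)=q(y)e^{-\beta w(x,y)}/Z(x)$. Since $I[X;Y]\le\mathbb E\ln\big(p(Y|X)/q(Y)\big)$, it satisfies

$$I[X;Y]+\beta\,\mathbb E\,w(X,Y)\le-\mathbb E\ln Z(X). \tag{9}$$

By Eq. 1, the expected number of entries in a row with $w\le1/\beta_t$ is at least a constant times $N\beta_t^{-\alpha}=N^{1-o(1)}$. A Chernoff bound and a union bound give, with high probability,

$$\frac1N\sum_y e^{-\beta_tw(x,y)}\ge e^{-\Phi_t-C}\qquad\text{for all }x\text{ and all }t\le T. \tag{10}$$

Equation 1 also gives $\Pr(W\le z)\le Cz^\alpha$ for all $z\ge 0$. Integrating over level sets, every nonincreasing $\psi\ge0$ satisfies

$$\mathbb E\,\psi(\beta_tW)\le Ce^{-\Phi_t}\int_0^\infty z^{\alpha-1}\psi(z)\,dz. \tag{11}$$

For lower bounds we use the Donsker–Varadhan inequality, $D_{\rm KL}(\mu\|\nu)\ge\mathbb E_\mu f-\ln\mathbb E_\nu e^f$. It is used for successive refinement in Ref. [5]. The following form holds for all lineages at once.

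**Lemma.** *Let $\Lambda=\ln N-3\ln\ln N$. Fix a deterministic set of percept sequences, each of length at most $\ln N$. To each sequence $\sigma$ attach a deterministic measurable function $f_\sigma$, with one argument in $[-d_{\min},\infty)$ for each distinct percept in $\sigma$, and with values in $[-\infty,\Lambda]$. Suppose that $\mathbb E e^{f_\sigma}\le1$ when the arguments are independent copies of $W$. Write $f_\sigma(x)$ for the value at $(w(x,y))_{y\in\sigma}$. Then, with probability at least $1-1/N$, every random sequence $\sigma$ from this set, jointly distributed with $X$, satisfies*

$$I[X;\sigma]\ge\mathbb E f_\sigma(X)-\ln4 .$$

*Proof.* Fix $\sigma$ and put $h_x=e^{f_\sigma(x)-\Lambda}\in[0,1]$. For $x\notin\sigma$ these variables are independent, and their means sum to at most $\ln^3N$. Since $e^h\le1+2h$ on $[0,1]$, their sum exceeds $3\ln^3N$ with probability at most $e^{-\ln^3N}$. The rows $x\in\sigma$ add at most $\ln N$.

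There are at most $2e^{\ln^2N}$ sequences. So, with the stated probability, $N^{-1}\sum_xe^{f_\sigma(x)}\le4$ for all of them. Apply the Donsker–Varadhan inequality to the law of $X$ given $\sigma$, and average. ∎

To prove Eq. 3, let $Y$ be optimal at $\beta_t$. Equations 9 and 10, with $q$ uniform, give

$$R_t+\beta_t\mathbb Ew_+-\beta_t\mathbb Ew_-\le\Phi_t+C.$$

The Lemma applies to a single percept with $f=\Phi_t-C-\beta_tw_+/2+2\beta_tw_-$, by Eqs. 2 and 11. It gives

$$R_t\ge\Phi_t-C-\tfrac12\beta_t\mathbb Ew_++2\beta_t\mathbb Ew_- .$$

Together these imply $\beta_t\mathbb E|w|=O(1)$, and then $R_t=\Phi_t+O(1)$. A union bound covers all $t\le T$.

### Strict-selection regime: proof of Theorem 1

Call epoch $t$ *fresh* if $Y_t\notin\{Y_1,\dots,Y_{t-1}\}$. Let $\tau$ be the first $t\le T$ at which the sum of $\Phi_s$ over fresh $s\le t$ reaches

$$\Lambda_0=\ln N-(\ln N)^{3/4}.$$

If there is no such epoch, let $\tau=T$. Sums and counts of epochs below are restricted to $t\le\tau$. Let $K$ be the number of fresh epochs, and put

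$$A=\sum_{t\text{ fresh}}\Phi_t,\qquad G=\sum_t\beta_tw_-(X,Y_t).$$

For each realization of $X$ and the percepts, define

$$v_t=w_+(X,Y_t),\qquad V_t=\min_{s\le t}v_s,\qquad z_t=\beta_tv_t,$$

with $v_0=V_0=\infty$. Set

$$\epsilon=1/\ln T,\qquad L=2\ln T,\qquad M=\ln\ln T+C_1,$$

where $C_1$ is a sufficiently large constant. The quantities

$$p_t=(\Phi_t-L-\beta_tV_{t-1})_+,\qquad \ell_t=(\beta_tV_t-\Phi_t-M)_+$$

measure how premature a purchase is and how overdue one is. We collect the losses in

$$P=\sum_{t\text{ fresh}}(p_t+z_t)+\sum_{t\text{ not fresh}}\ell_t+G .$$

**Step 1. What selection allows.** Given $U_{t-1}$, form a distribution $q$ as follows. Put mass $1-\epsilon$ on $Y_{t-1}$, spread $\epsilon/2$ uniformly over the earlier percepts, and spread $\epsilon/2$ uniformly over all percepts. For $t=1$, take $q$ uniform. Bounding $Z$ by each component in turn, and using Eq. 10, gives $-\ln Z(X)\le m_t+2\epsilon$, where

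$$m_t=\min\{\beta_tv_{t-1},\ \beta_tV_{t-1}+L,\ \Phi_t+M\}.$$

The event $\{\tau\ge t\}$ is determined by $U_{t-1}$. Consider the rival descendant that appends the output of the codebook of Eq. 9 on this event, and copies the lineage otherwise. The cost in Eq. 4 is $r_{t-1}$ plus an average over the values $u$ of $U_{t-1}$. Comparison with the rival therefore gives

$$\sum_{u:\,\tau\ge t}\Pr(u)\,I[X;U_t\mid U_{t-1}=u]\le\mathbb E\big[\mathbf 1_{\tau\ge t}\,(m_t-\beta_tw(X,Y_t))\big]+2\epsilon+\eta_t .$$

By the chain rule, the left sides sum to $J:=I[X;(\tau,U_\tau)]$. Hence

$$J\le\mathbb E\Big[\sum_t(m_t-z_t)+G\Big]+2\epsilon T+\lambda\Phi_T. \tag{12}$$

**Step 2. Returning to old percepts gains little.** At a fresh epoch,

$$m_t-z_t\le\Phi_t+M-p_t-z_t.$$

Put $g_t=\beta_t(v_t-V_t)\ge0$. At an epoch that is not fresh, $V_t=V_{t-1}$, and so

$$m_t-z_t\le\min\{\gamma g_{t-1},L\}-g_t-\ell_t.$$

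Call a fresh epoch *wasteful* if $z_t\ge\beta_tV_{t-1}-L$, and let $K_w$ count such epochs. We claim that

$$\sum_{t\text{ not fresh}}\big(\min\{\gamma g_{t-1},L\}-g_t\big)\le3\gamma LK_w. \tag{13}$$

After a shift of the index, the left side is at most

$$\sum_{t\text{ fresh}}\min\{\gamma g_t,L\}+\sum_{t\text{ not fresh}}\big(\min\{\gamma g_t,L\}-g_t\big).$$

A fresh epoch with $g_t>0$ is wasteful, so the first sum is at most $LK_w$.

A term of the second sum is positive only if $0<g_t<L$, and it is then at most $(\gamma-1)g_t$. Between successive uses of a given percept $y$, the value of $g_t$ grows by a factor of at least $\gamma$. The positive terms belonging to $y$ therefore total at most $\gamma L$.

It remains to count the percepts that have a positive term. At most $K_w$ of them were first used at wasteful epochs. Any other such $y$ set a strict record for $V$ at its first use. Suppose it has a positive term at epoch $t$, and let $s\le t$ be the first epoch at which $V$ falls below that record. Then $s$ is fresh, $V_{s-1}=w_+(X,y)$, and

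$$\beta_s(V_{s-1}-v_s)\le g_t<L.$$

So $s$ is wasteful. Different records give different epochs $s$. At most $2K_w$ percepts therefore have positive terms, which proves Eq. 13.

Substituting in Eq. 12,

$$J\le\mathbb E\,[A+MK+3\gamma LK_w-P+2G]+2\epsilon T+\lambda\Phi_T. \tag{14}$$

**Step 3. Purchases are rare.** Let

$$\Delta=\frac{\ln T}{\ln\gamma},\qquad Q_0=\frac{aT^2}{2\Delta}=(1+o(1))\frac{\Phi_T^2}{2\alpha\ln\Phi_T}.$$

Call a fresh epoch *ordinary* if $t\ge T/\ln^2T$ and $p_t+z_t\le\ln^3T$. The number $K'$ of other fresh epochs satisfies

$$K'\le T/\ln^2T+P/\ln^3T. \tag{15}$$

If $s<t$ are both ordinary, then

$$\Phi_t/2\le\beta_tV_{t-1}\le\gamma^{t-s}z_s\le\gamma^{t-s}\ln^3T,$$

so $t-s\ge(1-o(1))\Delta$. It follows that

$$K\le O(T/\ln T)+K',\qquad A\le(1+o(1))Q_0+\Phi_TK'. \tag{16}$$

A wasteful epoch has $p_t+z_t\ge\Phi_t-2L$. Treating the epochs $t\le\sqrt T$ separately gives $K_w\le\sqrt T+2P/(a\sqrt T)$. Thus, on every realization,

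$$2MK+3\gamma LK_w\le o(T)+P/4. \tag{17}$$

**Step 4. What the percepts prove.** Measure the accuracy bought in advance by

$$\omega_t=\alpha\big(\ln(1/z_t)\big)_+\in[0,\infty],\qquad \Omega=\min\Big\{\Phi_T,\sum_{t\text{ fresh}}\omega_t\Big\}.$$

We apply the Lemma to $\sigma=(Y_1,\dots,Y_\tau)$ with

$$f_\sigma=A-MK-\tfrac12\sum_{t\text{ fresh}}z_t+(1-\epsilon)\Omega+2G.$$

The sequence $\sigma$ determines the fresh epochs, so this function has the required form.

When the arguments are independent copies of $W$, we have $G=0$. Then $e^{f_\sigma}$ is at most a product, over fresh $t$, of independent factors distributed as $e^{\Phi_t-M}\psi(\beta_tW)$, where

$$\psi(z)=e^{-z/2}\max\{1,z^{-(1-\epsilon)\alpha}\}.$$

By Eq. 11, each factor has mean at most $Ce^{-M}/\epsilon$. This is at most one for large $C_1$.

We must also check that $f_\sigma\le\Lambda$. If $d_{\min}=0$, then $f_\sigma\le\Lambda_0+2\Phi_T\le\Lambda$. If $d_{\min}>0$, Eq. 2 gives $T=O(\ln\ln N)$ and $2G\le\frac12\ln N$, which again suffices. Therefore

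$$J\ge I[X;\sigma]\ge\mathbb Ef_\sigma(X)-\ln4. \tag{18}$$

Now compare Eqs. 14 and 18. The terms $A$ and $2G$ cancel. Using $\sum_{\rm fresh}z_t\le P$ and Eq. 17, we obtain

$$\tfrac14\,\mathbb EP+(1-\epsilon)\,\mathbb E\Omega\le\lambda\Phi_T+o(T).$$

Together with Eqs. 14–18, this gives

$$\mathbb EP=O(T),\quad \mathbb E\Omega\le(\lambda+o(1))\Phi_T,\quad \mathbb EK=o(T),\quad J=\mathbb EA+O(T). \tag{19}$$

Note that $T=o(Q)$ by Eq. 2.

**Step 5. The upper bound.** Equations 15 and 19 give $\Phi_T\,\mathbb EK'=o(Q_0)$. By Eq. 16, $J\le(1+o(1))Q_0$. Also,

$$r_T\le J+\Pr(\tau<T)\ln N .$$

Fix $\xi\in(0,1)$. If $Q_0\le(1-\xi)\ln N$, then $\tau<T$ forces $\Phi_TK'\ge\frac\xi2\ln N$. Markov's inequality gives $\Pr(\tau<T)\ln N=o(Q_0)$, and so $r_T\le(1+o(1))Q$. If instead $Q_0>(1-\xi)\ln N$, then $r_T\le\ln N\le(1+o(1))Q/(1-\xi)$. Since $\xi$ is arbitrary, the upper bound in Eq. 5 follows.

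**Step 6. The lower bound.** Put

$$\zeta=\Big(1-\frac{\Omega}{\Phi_T}-\frac KT-\frac{P}{T\Phi_T}\Big)_+,\qquad \Delta'=\frac{\ln(3\Phi_T)}{\ln\gamma}=(1+o(1))\Delta .$$

Consider a realization with $\tau=T$. Call $t$ *recent* if some fresh $s$ has $0\le t-s\le\Delta'$. An epoch that is not recent is not fresh, and it falls into one of two cases.

- If $\beta_tV_t>3\Phi_T$, then $\ell_t\ge\Phi_T$. There are at most $P/\Phi_T$ such epochs.
- Otherwise $V_t=v_s$ for a fresh $s<t$ with $\gamma^{t-s}z_s\le3\Phi_T$. Then $\Delta'<t-s\le\Delta'+\omega_s/a$. Each fresh $s$ accounts for at most $1+\omega_s/a$ such epochs.

At least $\zeta T$ epochs are therefore recent. (If the cap in $\Omega$ is active, then $\zeta=0$.) Their indices sum to at least $\zeta^2T^2/2$. Each fresh $s$ makes at most $\Delta'+1$ epochs recent, and each of these has $t-\Delta'\le s$. Hence

$$A=a\sum_{s\text{ fresh}}s\ \ge\ a\,\frac{\zeta^2T^2/2-T\Delta'}{\Delta'+1}\ \ge\ (\zeta^2-o(1))\,Q_0 .$$

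On a realization with $\tau<T$, we have $A\ge\Lambda_0$ instead. In both cases $A\ge(\zeta^2-o(1))Q$.

By Eq. 19, $\mathbb E\zeta\ge(1-\lambda)_+-o(1)$. Jensen's inequality and $r_T\ge J=\mathbb EA+O(T)$ now give the lower bound in Eq. 5. ∎

For the remark on accuracy after Theorem 1, it suffices by Eq. 3 to show $\beta_T(D_T-d_{\min})\ge-O(T)$. This is trivial if $d_{\min}=0$. If $d_{\min}>0$, then $\tau=T$ always, and the left side is at least $-\mathbb EG\ge-\mathbb EP$.

### Relaxed-selection regime: proof of Theorem 2

**The codebooks.** Fix a small $\xi\in(0,1-1/\gamma)$ and put

$$\delta_n=\Phi_n/\beta_n,\qquad B_n=[(1-\xi)\delta_n,\ \delta_n],\qquad \pi_n=\Pr(W\in B_n).$$

By Eq. 1, $\ln(1/\pi_n)=\Phi_n-\alpha\ln\Phi_n+O(1)$ for large $n$. Choose an integer $n_0>b/(b-1)$ so large that, for $n\ge n_0$, the bands $B_n$ are disjoint, $\delta_n$ decreases, and $\ln(2/\pi_n)\le\Phi_n$.

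By a Chernoff bound, with high probability every row has at least $N\pi_n/2$ entries in $B_n$, for each $n_0\le n\le bT+1$. Given $X=x$, draw $\hat Y_n$ uniformly from the percepts with $w(x,y)\in B_n$, independently for different $n$. This is the synonym codebook of Ref. [1], restricted to a band. It satisfies

$$\Pr(\hat Y_n=y\mid X=x)\le\frac{2}{N\pi_n}. \tag{20}$$

Adding $\hat Y_n$ to any collection of the others therefore raises the rate by at most $\ln(2/\pi_n)\le\Phi_n$.

**The lineage.** Draw $\theta$ uniformly from $[0,1)$, independently of everything else, and let

$$S=\{\lceil b^{\,i+\theta}\rceil:i\in\mathbb Z\}\cap[n_0,\infty),\qquad t^+=\min\{n\in S:n>t\}.$$

For $n\ge n_0$,

$$\Pr(n\in S)=\log_b\frac{n}{n-1}=\frac{1+O(1/n)}{n\ln b}. \tag{21}$$

For $t\ge n_0$ we have $t^+\le bt+1$. If $t\in S$, we also have $t^+>b(t-1)$.

For $t\ge1$, let $U_t$ consist of the finite set $S\cap[1,T^+]$ and all $\hat Y_n$ with $n\in S$ and $n\le t^+$. Let $Y_t=\hat Y_{t^+}$. After the first epoch, a percept is added only when $t\in S$. Thus, for $t>n_0$,

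$$r_t-r_{t-1}\le\Pr(t\in S)\,a(bt+1)=\frac{ab}{\ln b}+O(1/t).$$

Earlier rates are bounded. Moreover,

$$\beta_t(D_t-d_{\min})\le\sum_{n>t}\Pr(n\in S)\,\Phi_n\gamma^{t-n}=O(1).$$

This proves Eq. 7.

**The best rival.** Fix $t\ge2$ and condition on the schedule, which the parent knows. Put $k=(t-1)^+\ge t$ and $H=S\cap[1,k]$. The parent holds $\hat Y_H=(\hat Y_n)_{n\in H}$. Here $|H|=O(\ln t)$ and $\sum_{n\in H}\Phi_n=O(t)$. Apart from terms common to all descendants, a rival with percept $Y$ pays at least

$$\Gamma(Y)=I[X;Y\mid\hat Y_H]+\beta_t\,\mathbb E\,w(X,Y).$$

We claim that

$$\Gamma(Y)\ge(1-\xi)\beta_t\delta_k-O(\ln t)\qquad\text{and}\qquad\Gamma(Y)\ge-N^{-1/2}. \tag{22}$$

For the first bound, apply the Lemma to $\sigma=(\hat Y_H,Y)$. Set $f_\sigma=-\infty$ unless $w(X,\hat Y_n)\in B_n$ for every $n\in H$. This condition forces the $\hat Y_n$ to be distinct. When it holds, set

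$$f_\sigma=\sum_{n\in H}\ln\frac1{\pi_n}+\mathbf 1\{Y\notin\hat Y_H\}\big(\Phi_t-\beta_tw(X,Y)-C\big).$$

Equation 11 gives $\mathbb Ee^{f_\sigma}\le1$ for large $C$, and Eq. 2 gives $f_\sigma\le O(T)+\frac14\ln N\le\Lambda$. There are at most $T2^{bT+1}=N^{o(1)}$ pairs $(t,H)$, so with high probability the Lemma holds for all of them.

Subtracting $I[X;\hat Y_H]\le\sum_{n\in H}\ln(2/\pi_n)$, we find

$$\Gamma(Y)\ge\mathbb E\big[\mathbf 1\{Y\notin\hat Y_H\}\,\Phi_t+\mathbf 1\{Y\in\hat Y_H\}\,\beta_tw(X,Y)\big]-O(\ln t).$$

Now $\Phi_t=\beta_t\delta_t\ge\beta_t\delta_k$, and every inherited percept has $w\ge(1-\xi)\delta_k$. This gives the first bound.

For the second, apply the Donsker–Varadhan inequality conditionally on $\hat Y_H$, with test function $\beta_td_{\min}\mathbf 1\{X=Y\}$. Using $\ln(1+u)\le u$, and then Eqs. 2 and 20,

$$\Gamma(Y)\ge-e^{\beta_td_{\min}}\,\mathbb E\max_x\Pr(X=x\mid\hat Y_H)\ge-N^{1/4}\cdot\frac1N\prod_{n\in H}\frac2{\pi_n}\ge-N^{-1/2}.$$

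This bound also holds at $t=1$, with $H$ empty.

**The shortfall.** Let $t>n_0$. If $k>t$, our lineage adds nothing and pays at most $\beta_t\delta_k=\Phi_k\gamma^{t-k}$. If $k=t$, it pays at most $a(bt+1)+\beta_t\delta_{t^+}=b\Phi_t+O(1)$.

Use the first bound in Eq. 22 when $k\le t+\sqrt t$, and the second otherwise. Averaging over the schedule with Eq. 21,

$$
\begin{aligned}
\eta_t\le{}&\frac{1+O(1/t)}{t\ln b}\big[(b-1+\xi)at+O(\ln t)\big]\\
&+\sum_{t<n\le t+\sqrt t}\frac Cn\big[\xi\,an\,\gamma^{t-n}+O(\ln t)\big]
+\sup_{n>t+\sqrt t}\Phi_n\gamma^{t-n}+N^{-1/2}.
\end{aligned}
$$

Therefore

$$\eta_t\le a\,\frac{b-1}{\ln b}+C'\xi+O\Big(\frac{\ln t}{\sqrt t}\Big)+N^{-1/2},$$

where $C'$ does not depend on $\xi$.

Choose $\lambda'$ strictly between $(b-1)/\ln b$ and $\lambda$. Taking $\xi$ small, and then $t_0$ large, gives $\eta_t\le\lambda'a$ for $t_0\le t\le T$. For $t<t_0$, our lineage pays a bounded amount, so the second bound in Eq. 22 gives $\eta_t=O(1)$. Hence $\sum_{t\le T}\eta_t\le\lambda'aT+O(1)\le\lambda aT$ for large $T$. ∎
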